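\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\lVert O_0\rVert_\sigma^2}

\begin{document}

\title{A short proof of the variance bounds for classical shadows with mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Classical shadow tomography can be run with the $2^n+1$ mutually unbiased bases (MUBs) of $n$ qubits. Wang and Cui showed that the variance, which is exponential in general, is reduced when the observable or the unknown state is approximately MUBs-average or, under biased sampling, MUBs-sparse. We give one short proof of all four of their bounds. We evaluate the measurement channel only on the basis states, which it simply depolarizes. This gives the snapshots for every sampling distribution at once, and each bound follows by comparing overlaps with sampling probabilities. No closed form of the channel on general operators and no 2-design identity is needed. For $t$-sparse states, a few more lines improve their bound $t^2$ to $\sqrt2\,t$ and, with a different bias, their factor $(\sqrt t+1)^2$ to $t+1$.
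\end{abstract}

\maketitle

\section{Introduction}

A full description of an $n$-qubit state is exponentially large, but one often needs only some expectation values. Shadow tomography \cite{aaronson} predicts them without reconstructing the state. In the classical shadow protocol of Huang, Kueng and Preskill \cite{hkp}, each copy is measured in a random basis and the outcome is converted into an unbiased estimate. The variance of this estimate controls the number of copies required.

A complete set of mutually unbiased bases (MUBs) is a smallest family of bases that determines every state \cite{ivanovic,wf}. Wang and Cui \cite{wc} and Zhang, Liu and Zhou \cite{zlz} introduced it as a shadow ensemble, with both uniform and biased sampling. Later work has treated equatorial stabilizer measurements \cite{park}, the least number of bases needed for optimal variance \cite{ycz}, and MUBs circuits of logarithmic depth \cite{yz}.

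With uniform sampling, the worst-case variance of MUBs shadows is exponential in $n$. The main results of Ref.~\cite{wc} are two theorems that remove this exponential factor. One concerns approximately MUBs-average (AMA) operators and the other concerns MUBs-sparse states. Each has two parts, according to whether the hypothesis is placed on the observable or on the unknown state.

In this work, we derive all four bounds from one observation. A basis state sent through the measurement comes back intact if its own basis is drawn, and maximally mixed otherwise. This determines the estimator for any sampling distribution, so uniform and biased sampling need no separate calculations. We also sharpen the sparse bounds. Section~\ref{sec:compare} compares the argument with earlier ones and credits the ideas it borrows.

\section{Classical shadows with MUBs}
\label{sec:mub}

Let $d=2^n$, and let $\B_0,\dots,\B_d$ be MUBs. We write $P_{jk}$, $0\le k<d$, for the rank-one projectors of $\B_j$. Thus $\sum_kP_{jk}=I$ and
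\begin{equation}\label{eq:mub}
\tr(P_{jk}P_{j'k'})=
\begin{cases}\delta_{kk'},& j=j',\\ 1/d,& j\ne j'.\end{cases}
\end{equation}
Nothing else about the bases is used, so our results hold in any dimension $d\ge2$ that has $d+1$ MUBs.

The $P_{jk}$ span all operators, by the usual count \cite{ivanovic,wf}. For fixed $j$, the operators $P_{jk}-I/d$ span a space of dimension $d-1$. By Eq.~\eqref{eq:mub}, these $d+1$ spaces are orthogonal to each other and to $I$, and $(d+1)(d-1)+1=d^2$.

\subsection{Procedure}

Let $\sigma$ be the unknown state. We draw $\B_j$ with probability $p_j>0$ and measure in it. Given $j$, the outcome $k$ has probability $q_{jk}=\tr(\sigma P_{jk})$. The measurement channel is
\begin{equation}\label{eq:channel}
\M(X)=\sum_{j,k}p_j\tr(XP_{jk})P_{jk},
\end{equation}
and the \emph{snapshot} $\M^{-1}(P_{jk})$ has mean $\sigma$. For an observable $O$ with traceless part $O_0=O-\tr(O)I/d$, put
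\begin{equation}\label{eq:x}
x_{jk}=\tr\big(O_0\,\M^{-1}(P_{jk})\big).
\end{equation}
Then $x_{jk}+\tr(O)/d$ is an unbiased estimate of $\tr(O\sigma)$.

\begin{proposition}\label{prop:snap}
The channel $\M$ is invertible, and
\begin{equation}\label{eq:snap}
\M^{-1}(P_{jk})=\frac Id+\frac1{p_j}\Big(P_{jk}-\frac Id\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:key}
p_jx_{jk}=\tr(O_0P_{jk}),\qquad
\sum_{j,k}(p_jx_{jk})^2=\tr(O_0^2).
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:channel}.

\subsection{Performance}

Following Ref.~\cite{wc}, we use the word variance for the second moment
\begin{equation}\label{eq:var}
\V=\sum_{j,k}p_jq_{jk}\,x_{jk}^2,
\end{equation}
which bounds the statistical variance from above. Since $\M$ is self-adjoint, $x_{jk}=\tr(\M^{-1}(O_0)P_{jk})$, so Eq.~\eqref{eq:var} is exactly the quantity studied there. It is small whenever the sampling probabilities dominate the overlaps of either $O_0$ or $\sigma$.

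\begin{proposition}\label{prop:dom}
(a) If $|\tr(O_0P_{jk})|\le Cp_j$ for all $j,k$, then $\V\le C^2$.

(b) If $q_{jk}\le Cp_j$ for all $j,k$, then $\V\le C\tr(O_0^2)$.
\end{proposition}

\begin{proof}
Use Eq.~\eqref{eq:key}. In (a), every $|x_{jk}|$ is at most $C$, and Eq.~\eqref{eq:var} is an average of the $x_{jk}^2$. In (b), each term of Eq.~\eqref{eq:var} is at most $C(p_jx_{jk})^2$.
\end{proof}

Uniform sampling therefore suits operators whose overlaps are all small.

\begin{definition}[AMA \cite{wc}]
A state or observable $A$ is AMA with parameter $s$ if $|\tr(AP_{jk})-1/d|\le s/d$ for all $j,k$.
\end{definition}

\begin{theorem}[Wang and Cui]\label{thm:ama}
Let $p_j=1/(d+1)$ for all $j$.

(a) If $O$ is AMA with parameter $s$ and $\tr O=1$, then for every state $\sigma$,
\begin{equation}\label{eq:amaO}
\V\le(1+1/d)^2s^2.
\end{equation}
Without the condition $\tr O=1$, the same holds with $2s$ in place of $s$.

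(b) If $\sigma$ is AMA with parameter $s$, then for every observable $O$,
\begin{equation}
\V\le(1+1/d)(1+s)\tr(O_0^2).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:var}. Reference~\cite{wc} takes $s=\mathrm{poly}(n)$ and writes Eq.~\eqref{eq:amaO} as $(1+1/d)\,\mathrm{poly}^2(n)$. Its proof gives the same constant as ours and absorbs one factor $1+1/d\le3/2$ into the polynomial.

\section{Classical shadows with biased MUBs}

If the large overlaps all occur in one basis, Proposition~\ref{prop:dom} tells us to draw that basis more often. We label it $\B_0$, which is no loss of generality.

\begin{definition}[MUBs-sparse \cite{wc}]
Let $1\le t\le d$ be an integer. A state is $t$-sparse if it is a mixture of pure states, each having at most $t$ nonzero amplitudes in $\B_0$.
\end{definition}

This covers both the pure states in Theorem~2 of Ref.~\cite{wc} and the mixtures in the remark following it.

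\begin{proposition}\label{prop:sparse}
If $\tau$ is $t$-sparse and $j\ne0$, then $0\le\tr(\tau P_{jk})\le t/d$.
\end{proposition}

\begin{proof}
By linearity, let $\tau$ be pure. Then $\tau\le\Pi$, where $\Pi$ is a sum of $t$ distinct projectors of $\B_0$, and $\tr(\Pi P_{jk})=t/d$.
\end{proof}

Wang and Cui give $\B_0$ the weight $1+m$ and every other basis the weight $1$. Writing $m=d/c-1$, their distribution is
\begin{equation}\label{eq:bias}
p_0=\frac1{1+c},\qquad p_j=\frac{c/d}{1+c}\quad(j\ne0).
\end{equation}

\begin{theorem}[Wang and Cui]\label{thm:sparse}
Sample the bases according to Eq.~\eqref{eq:bias}.

(a) If $O$ is a $t$-sparse state and $c=t-1$, then for every state $\sigma$,
\begin{equation}
\V\le t^2.
\end{equation}

(b) If $\sigma$ is $t$-sparse and $c=\sqrt t$, then for every observable $O$,
\begin{equation}
\V\le(\sqrt t+1)^2\tr(O_0^2).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:var}. The two choices of $c$ are the values $m=d/(t-1)-1$ and $m=d/\sqrt t-1$ of Ref.~\cite{wc}.\footnote{For (b), the arXiv version of Ref.~\cite{wc} prints $p_j$, $j\ne0$, without the factor $\sqrt t$. Normalization and the stated value of $m$ both require it.} For example, the GHZ state is $2$-sparse in the computational basis. To estimate the fidelity with it, we draw that basis half of the time. Every $x_{jk}$ then lies in $[-2,2]$, whatever $n$ is.

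\begin{remark}
Reference~\cite{wc} calls these probabilities optimal. They are the minimizers of the intermediate bounds used there, which are $F_{t-1}(c)$ in (a) and $F_{\sqrt t}(c)\tr(O_0^2)$ in (b), where
\begin{equation}
F_b(c)=(1+c)(1+b^2/c).
\end{equation}
Appendix~\ref{app:var} proves optimality in this sense.
\end{remark}

Both sparse bounds can be improved. The next theorem, proved in Appendix~\ref{app:sharp}, is not needed for Theorems~\ref{thm:ama} and~\ref{thm:sparse}.

\begin{theorem}\label{thm:sharp}
(a) Under the hypothesis of Proposition~\ref{prop:dom}(a),
\begin{equation}
\V\le C\sqrt{2\tr(O_0^2)}.
\end{equation}
In particular, $\V\le\sqrt2\,t$ in Theorem~\ref{thm:sparse}(a).

(b) For any positive distribution $p$, let $K_p$ be the least constant such that $\V\le K_p\tr(O_0^2)$ for all $O$ and all $t$-sparse $\sigma$. Put $C_p=\max\{1/p_0,\ \max_{j\ne0}t/(dp_j)\}$. Then
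\begin{equation}
(1-1/d)\,C_p\le K_p\le C_p.
\end{equation}
The least value of $C_p$ is $t+1$, attained by Eq.~\eqref{eq:bias} with $c=t$.
\end{theorem}

The choice $c=\sqrt t$ has $C_p=t+\sqrt t$. For fixed $t\ge2$ and large $d$, it therefore does not minimize the true worst-case constant $K_p$. Its optimality must be read as in the remark.

\section{Comparison with earlier proofs}
\label{sec:compare}

\paragraph{The original proof}
Wang and Cui expand a general operator in the overcomplete family $\{P_{jk}\}$ and sum over its coefficients to find the uniform channel. From this they obtain the biased channel and the two inverses. They prove the sum-of-squares identity by cancelling cross terms, and compute the biased variance through an auxiliary operator. Four separate estimates and two minimizations over $m$ follow. Here the single evaluation in Eq.~\eqref{eq:dep} replaces all the channel calculations, and one substitution gives the sum of squares. Proposition~\ref{prop:dom} then gives the four bounds with no minimization. Proposition~\ref{prop:sparse} is theirs, with $\tau\le\Pi$ replacing an expansion in amplitudes and phases.

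\paragraph{The 2-design route}
The closest work, and the shortest earlier argument we know, is that of Zhang, Liu and Zhou \cite{zlz}. They take $\tr(O_0P_{jk})/p_j$ as the definition of a biased estimator, and Proposition~\ref{prop:dom}(a) is in substance the first inequality of their Theorem~3. For uniform sampling they bound $q_{jk}$ by $1$, and evaluate the remaining sum with the swap operator and the theorem that MUBs form a 2-design \cite{kr}. Proposition~\ref{prop:dom}(b) is a weighted form of that estimate. A proof of Theorems~\ref{thm:ama} and~\ref{thm:sparse} along this route needs the 2-design theorem, the two-copy calculation, and an identification of their estimator with Eq.~\eqref{eq:x}. Appendix~\ref{app:channel} takes the place of all three.

\paragraph{Other sources}
The ingredients are standard, and our contribution is to reduce the proof to them. Equation~\eqref{eq:dep} expresses, one projector at a time, the orthogonality underlying MUBs tomography \cite{ivanovic,wf}. The full orthogonal decomposition is used in Ref.~\cite{ycz} to write down the inverse of a related channel, and in Ref.~\cite{xyz} to evaluate sums of squared overlaps. Applying a reconstruction identity to the observable itself is familiar from frame theory and appears in Ref.~\cite{yxz}. Sampling according to the target goes back to Refs.~\cite{fl,hadfield}. Dominating a state by a diagonal operator is the idea behind the robustness of coherence \cite{napoli}.

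\section{Conclusion}

We have derived the variance bounds of Wang and Cui from the action of the measurement channel on a single basis state. The AMA and sparse conditions are two ways to ensure that the sampling probabilities dominate the overlaps with the bases. The same view gives a bound linear in $t$ for sparse observables. For sparse unknown states it determines the best constant up to a factor $1-1/d$.

Proposition~\ref{prop:dom} allows any positive sampling distribution, so it also applies to operators with large overlaps in several bases. It would be useful to find further natural families for which a dominating distribution can be sampled efficiently.

\onecolumngrid
\appendix

\section{The reconstruction channel}
\label{app:channel}

\begin{proof}[Proof of Proposition~\ref{prop:snap}]
Put $X=P_{jk}$ in Eq.~\eqref{eq:channel}. By Eq.~\eqref{eq:mub}, the basis $\B_j$ contributes $p_jP_{jk}$ and each other basis $\B_{j'}$ contributes $p_{j'}I/d$. Hence
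\begin{equation}\label{eq:dep}
\M(P_{jk})=p_jP_{jk}+(1-p_j)I/d.
\end{equation}
Since $\M(I)=I$, it follows that $\M$ sends the right side of Eq.~\eqref{eq:snap} to $P_{jk}$. The $P_{jk}$ span all operators (Sec.~\ref{sec:mub}), so $\M$ is invertible and Eq.~\eqref{eq:snap} holds. Taking its trace against $O_0$ gives $p_jx_{jk}=\tr(O_0P_{jk})$.

Now put $X=O_0$ in Eq.~\eqref{eq:channel}, apply $\M^{-1}$, and take the trace against $O_0$:
\begin{equation*}
\tr(O_0^2)=\sum_{j,k}p_j\tr(O_0P_{jk})\,x_{jk}=\sum_{j,k}(p_jx_{jk})^2.\qedhere
\end{equation*}
\end{proof}

\section{The variance}
\label{app:var}

In each case we read off the constant $C$ in Proposition~\ref{prop:dom}.

\paragraph{Uniform sampling}
Here $1/d=(1+1/d)p_j$ for all $j$.

\begin{proof}[Proof of Theorem~\ref{thm:ama}]
(a) If $\tr O=1$, then $|\tr(O_0P_{jk})|\le s/d$, so $C=(1+1/d)s$. For general trace, $\tr(O)/d$ is the mean over $k$ of $\tr(OP_{jk})$. It is therefore within $s/d$ of $1/d$, and $|\tr(O_0P_{jk})|\le2s/d$.

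(b) We have $q_{jk}\le(1+s)/d$, so $C=(1+1/d)(1+s)$.
\end{proof}

\paragraph{Biased sampling}
Here $(1+c)p_j$ equals $1$ for $j=0$ and $c/d$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Let $t\ge2$. The number $|\tr(O_0P_{jk})|=|\tr(OP_{jk})-1/d|$ is at most $1$ for $j=0$. By Proposition~\ref{prop:sparse}, it is at most $(t-1)/d=c/d$ otherwise. So $C=1+c=t$.

If $t=1$, then $c=0$ and only $\B_0$ is measured. The channel is not invertible, but it fixes the diagonal operator $O_0$, so $\M^{-1}(O_0)$ is read as $O_0$. Then $|x_{0k}|=|\tr(O_0P_{0k})|\le1$.

(b) We have $q_{0k}\le1\le c$, and $q_{jk}\le t/d=c\cdot c/d$ for $j\ne0$. So $C=c(1+c)=t+\sqrt t\le(\sqrt t+1)^2$.
\end{proof}

\paragraph{Choice of the bias}
For any $c>0$, the same overlap bounds give $\V\le\sum_jp_j\max_kx_{jk}^2\le F_{t-1}(c)$ in (a). This includes $t=1$, where $x_{jk}=0$ for $j\ne0$. In (b) they give $C=(1+c)\max\{1,t/c\}\le F_{\sqrt t}(c)$. Since $F_b(c)=(1+b)^2+(c-b)^2/c$, the minimum is at $c=b$, understood as a limit when $b=0$. This proves the remark.

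\section{The sharper bounds}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Equation~\eqref{eq:key} with $\sigma$ in place of $O$ reads $\sum_{j,k}(q_{jk}-1/d)^2=\tr(\sigma^2)-1/d$. As $\sum_{j,k}q_{jk}=d+1$, this is the known identity $\sum_{j,k}q_{jk}^2=1+\tr(\sigma^2)\le2$ \cite{larsen}. Using $|x_{jk}|\le C$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:key}, we get
\begin{equation*}
\V\le C\sum_{j,k}q_{jk}\,|p_jx_{jk}|\le C\sqrt{2\tr(O_0^2)}.
\end{equation*}
In Theorem~\ref{thm:sparse}(a) with $t\ge2$, we have $C=t$ and $\tr(O_0^2)\le1$. For $t=1$, that theorem already gives the claim.

(b) Propositions~\ref{prop:dom}(b) and~\ref{prop:sparse} give $K_p\le C_p$. For the lower bound, take $O=P_{jk}$, so that $p_jx_{jk}=\tr(O_0^2)=1-1/d$. The single term $(j,k)$ of Eq.~\eqref{eq:var} gives
\begin{equation*}
\V\ge(1-1/d)\,\frac{q_{jk}}{p_j}\,\tr(O_0^2).
\end{equation*}
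For $j=0$, the state $\sigma=P_{0k}$ has $q_{0k}=1$. For $j\ne0$, let $\Pi$ be a sum of $t$ distinct projectors of $\B_0$. Then $\sigma=(d/t)\,\Pi P_{jk}\Pi$ is a $t$-sparse pure state with $q_{jk}=t/d$. Hence $K_p\ge(1-1/d)C_p$.

Finally, $C_p=\sum_jC_pp_j\ge1+d\cdot t/d=t+1$, with equality for Eq.~\eqref{eq:bias} with $c=t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aaronson} S. Aaronson, Shadow tomography of quantum states, in \emph{Proc. 50th ACM STOC} (2018), p.~325.

\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{ivanovic} I. D. Ivanovi\'c, Geometrical description of quantal state determination, J. Phys. A \textbf{14}, 3241 (1981).

\bibitem{wf} W. K. Wootters and B. D. Fields, Optimal state-determination by mutually unbiased measurements, Ann. Phys. \textbf{191}, 363 (1989).

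\bibitem{wc} Y. Wang and W. Cui, Classical shadow tomography with mutually unbiased bases, Phys. Rev. A \textbf{109}, 062406 (2024); arXiv:2310.09644.

\bibitem{zlz} Q. Zhang, Q. Liu, and Y. Zhou, Minimal-Clifford shadow estimation by mutually unbiased bases, Phys. Rev. Appl. \textbf{21}, 064001 (2024); arXiv:2310.18749.

\bibitem{park} G. Park, Y. S. Teo, and H. Jeong, Resource-efficient shadow tomography using equatorial stabilizer measurements, Phys. Rev. Res. \textbf{7}, 033097 (2025).

\bibitem{ycz} Z. Yang, D. Chen, and H. Zhu, Optimal shadow estimation with minimal measurement settings, arXiv:2606.20003 (2026).

\bibitem{yz} Z. Yang and H. Zhu, Ancilla-free log-depth circuits for mutually unbiased bases and classical shadows, arXiv:2612.23172 (2026).

\bibitem{kr} A. Klappenecker and M. R\"otteler, Mutually unbiased bases are complex projective 2-designs, in \emph{Proc. IEEE ISIT} (2005), p.~1740.

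\bibitem{xyz} B. Xiao, Z. Yang, and H. Zhu, Near-optimal multiparameter pure-state metrology with a constant number of bases, arXiv:2611.17281 (2026).

\bibitem{yxz} Z. Yang, B. Xiao, and H. Zhu, Sharp uniform Fisher information bounds from projective designs, arXiv:2611.17288 (2026).

\bibitem{fl} S. T. Flammia and Y.-K. Liu, Direct fidelity estimation from few Pauli measurements, Phys. Rev. Lett. \textbf{106}, 230501 (2011).

\bibitem{hadfield} C. Hadfield, S. Bravyi, R. Raymond, and A. Mezzacapo, Measurements of quantum Hamiltonians with locally-biased classical shadows, Commun. Math. Phys. \textbf{391}, 951 (2022).

\bibitem{napoli} C. Napoli \emph{et al.}, Robustness of coherence: An operational and observable measure of quantum coherence, Phys. Rev. Lett. \textbf{116}, 150502 (2016).

\bibitem{larsen} U. Larsen, Superspace geometry: The exact uncertainty relationship between complementary aspects, J. Phys. A \textbf{23}, 1041 (1990).

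\end{thebibliography}

\end{document}
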